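# The I/O Work of Joinable Trees: Lower Bounds for Set Operations, and Buffered Split and Join

Claude

*Autonomous unpublished manuscript*

## Abstract

Search trees that support Split and Join give simple algorithms for union, intersection and difference. Goodrich, Gu, Kitagawa and Sun recently obtained $O(m\log_B(n/m))$ I/O work for these operations on sets of sizes $m\le n$, where $B$ is the block size. They asked whether a further factor of $B$ can be saved.

We show that their bound is already optimal for every zero-error data structure that splits and joins in $O(\log_B n)$ I/Os. Building a set of $m$ keys, combining it with a stored set, and reading the size of the result takes $\Omega(m\log_B(n/m))$ amortized I/Os, provided that words have $\Theta(\log n)$ bits, $B\ge\log^{\Omega(1)}n$ and $n/m\ge B^2\log^5 n$. The proof is in the cell-probe model, so it allows buffering, hashing and arbitrary encodings.

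We also study the two primitives themselves. If the only query is predecessor search and $B\ge\log^{2/\varepsilon}N$, a sequence of $N$ splits and joins takes $O(B^{\varepsilon-1}\log_B N)$ amortized I/Os each, with searches in $O(\log_B N)$. If either size queries or deletions are added, zero-error updates need $\Omega(\log_B n)$ I/Os even when queries may take $n^{1-\delta}$, for $\log^{\Omega(1)}n\le B\le n^{\delta/6}$.

## 1 Introduction

The *join-based framework* builds a library for ordered sets on one primitive, Join, which concatenates two trees around a middle key. Together with its inverse, Split, it gives parallel union, intersection and difference in $O(m\log(n/m+1))$ work on sets of sizes $m\le n$ [6]. A counting argument shows that this many comparisons are necessary.

Much of the later work on these trees concerns memory traffic [2, 9]. Goodrich, Gu, Kitagawa and Sun [10] proved I/O bounds for the framework. Their B-tree algorithms spend $O(\log_B n)$ I/O work for each tree that is split off or joined, and $O(m\log_B(n/m))$ for a set operation. They name $O(\frac mB\log_B\frac nm)$ as the optimal bound and leave reaching it as future work.

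That target is plausible, since one block holds $B$ keys. Buffering saves nearly a factor of $B$ on insertions [7], and hashing beats comparison-based bounds in external memory [12]. It is therefore natural to ask which costs of a joinable B-tree are forced by the interface, and which are due to the B-tree.

There are two obstacles to answering this. On the algorithmic side, buffered trees work by pushing each update toward one leaf. A split or a join has no such destination, and it changes the meaning of later updates. On the lower-bound side, the usual arguments count how many bits an operation must learn. A block carries $B$ words, so this count loses exactly the factor in question.

### Our Results

Our main result concerns a one-bit question that all three set operations answer. Given a sorted array $Q$ of $m$ keys and a stored set $A$, the test $\mathsf{Subset}(Q,A)$ decides whether $Q\subseteq A$.

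Our lower bounds use the model of Section 3. Blocks have $b\ge\log n$ bits, the cache holds at most $n$ blocks, and the structure maintains a collection of sets, each of at most $n$ integers from $[0,n^2]$. It may be randomized but never errs. Costs are expected and amortized.

**Theorem 1 (Subset Tests).** *Suppose that Split and Join cost at most $u$ I/Os, where $u\ge1$, and Subset on $m$ keys costs at most $v$ I/Os.*

*(a) There is an absolute constant $C$ such that, if $n/m\ge C(ub)^2$, then*
$$v=\Omega\left(m\cdot\frac{\log(n/m)}{\log(ub)}\right).$$

*(b) If $b,u=O(\log n)$ and $m\le n^{1-\delta}$ for a constant $\delta>0$, then $v=\Omega(m\log n)$.*

**Corollary 2 (Set Operations).** *Let $b=\Theta(B\log n)$, $B\ge\log^{\Omega(1)}n$ and $n/m\ge B^2\log^5n$. If Split and Join cost $O(\log_Bn)$, then each of the following tasks costs $\Omega(m\log_B(n/m))$, including the cost of building the set $Q$ from a sorted array of $m$ keys:*

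- *computing $A\cup Q$ and its size;*
- *computing $A\cap Q$ and its size, while preserving $A$;*
- *computing $Q\setminus A$ and testing it for emptiness, while preserving $A$.*

A B-tree with subtree sizes is built in $O(1+m/B)$ I/Os and reports its size in $O(1)$. In this range, the I/O work of [10] is therefore optimal up to a constant factor, and the proposed bound is unattainable. Part (b) shows that, for $m\le n^{1-\delta}$, the work bound of [6] cannot be beaten by a joinable structure even on integer keys.

The primitives behave differently, because they need not return any information.

**Theorem 3 (Buffered Split and Join).** *Let the internal memory have $M$ words, with $M/B$ at least a sufficiently large constant. Let $N\ge B$ bound the number of splits and joins, and let $\sigma=\max\{1,\log_{M/B}(N/B)\}$. For every integer $2\le\lambda\le B$, there is a deterministic comparison-based structure in $O(N/B)$ blocks that supports Split and Join, consuming their operands, in $O(\frac{\lambda\sigma}{B}\log_\lambda N)$ amortized I/Os. Predecessor search takes $O(\log_\lambda N)$ I/Os in the worst case.*

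Fix $0<\varepsilon<1$ and suppose that $\sigma\le B^{\varepsilon/2}$, which holds whenever $B\ge\log^{2/\varepsilon}N$. Taking $\lambda=\lceil B^{\varepsilon/2}\rceil$ gives updates in $O(B^{\varepsilon-1}\log_BN)$ and searches in $O(\log_BN)$. Cutting and pasting a range of any length thus matches the $B^\varepsilon$-tree bound for inserting one key [7].

Our last theorem shows that small additions to this interface remove the whole gain.

**Theorem 4 (Limits of Buffering).** *Fix $0<\delta<1$ and let $b\le n^{\delta/5}$. Suppose that a structure supports Split, Join, and one of the following:*

1. *size queries;*
2. *deletion and predecessor search;*
3. *concatenation without a middle key, and predecessor search.*

*If queries cost at most $n^{1-\delta}$ I/Os, then updates cost $\Omega(\log n/\log b)$ I/Os.*

For $b=\Theta(B\log n)$ and $B\ge\log^{\Omega(1)}n$, this is $\Omega(\log_Bn)$, which B-trees attain for all these operations together.

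The lower bounds build on the permutation instance of Pătraşcu and Demaine [16] and the batched verification argument of Pătraşcu and Thorup [17]. To avoid losing the factor of $B$, we find many possible futures that read the *same* old blocks but verify *different* facts. This step is a form of cell sampling [13, 15]. Theorem 3 uses the logarithmic method [5] and fractional cascading [8], combined as in [3]. Appendix A discusses related work further.

## 2 Preliminaries

**Ordered Sets.** We maintain a collection of sets. Different sets may contain equal keys, and a key may carry a value. The empty set is always available as an operand. An update consumes its operands, and its results are named by the next unused integers.

- $\mathsf{Join}(A,k,A')$ requires $A<k<A'$ and creates $A\cup\{k\}\cup A'$.
- $\mathsf{Split}(A,k)$ creates $\{x\in A:x<k\}$ and $\{x\in A:x>k\}$. It does not report whether $k\in A$.
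- $\mathsf{Search}(A,x)$ is a query that returns the largest key of $A$ smaller than $x$, if there is one.

We allow $x$ to be a formal point just above a key, so Search also performs exact lookups. An insertion is a Split followed by a Join. Lower bounds for this interface also apply to structures that preserve their operands.

**Notation.** Logarithms are in base 2 unless indicated, and $[t]=\{1,\dots,t\}$. Sorting $x=O(N)$ records takes $O(\sigma\lceil x/B\rceil)$ I/Os [1].

## 3 The Cell-Probe I/O Model

For the lower bounds we use the cell-probe model [18] with one cell for each block. Cells and their addresses have $b$ bits. A *probe*, or I/O, reads one cell and may overwrite it. During an operation, computation, working memory and access to the arguments are free. Between operations, the structure retains a cache of at most $nb$ bits. It also has free access to a random string, and its answers are always correct.

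An amortized cost has the usual meaning. Starting from no sets, the expected number of probes on a legal sequence is at most the sum of the costs of its operations. We only use sequences of length polynomial in $n$.

A computation in the Fork-Join I/O Model of [10] can be run sequentially with one probe for each block access. Our lower bounds therefore apply to its I/O work, regardless of span.

## 4 Buffered Split and Join

We represent an interval of updates by its net effect. Since updates consume their operands, each range of an old set ends up in at most one new set. This keeps both the representation and its search index small.

### 4.1 Algorithm Description

**Step 1: Summarizing Updates.** Let $H$ be an interval of consecutive updates. Its *table* records the names consumed in $H$. For each set $A$ that is created in $H$ and not consumed in $H$, it also holds a list
$$P_0\,k_1\,P_1\cdots k_p\,P_p,\qquad -\infty=k_0<k_1<\dots<k_p<k_{p+1}=\infty.$$
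Each *piece* $P_j$ is either null or a triple $(S,lo,hi)$ with $k_j\le lo<hi\le k_{j+1}$. The triple denotes $S\cap(lo,hi)$, where the *source* $S$ existed at the start of $H$ and was consumed in $H$. The set $A$ is the union of the listed keys and pieces. Lists are stored in order of name. We maintain that **pieces with the same source have disjoint ranges**.

The table of $\mathsf{Join}(A,k,A')$ has the list $(A,-\infty,k)\,k\,(A',k,\infty)$. The table of $\mathsf{Split}(A,k)$ has the two lists $(A,-\infty,k)$ and $(A,k,\infty)$. The operand $\emptyset$ gives a null piece.

Suppose that $H_2$ immediately follows $H_1$. To *compose* their tables, take each piece $(S,lo,hi)$ of $H_2$ whose source has a list in $H_1$. Replace it by the following part of that list:

- the keys that lie in $(lo,hi)$;
- the pieces $P_j$ with $k_j<hi$ and $k_{j+1}>lo$, with their ranges intersected with $(lo,hi)$.

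A piece whose range becomes empty is made null. The replacement starts and ends with a piece, so keys and pieces still alternate. The lists of $H_1$ for sets not consumed in $H_2$ are kept, and the others are dropped.

**Step 2: Forming Levels.** Write the number of updates so far as $\rho+B\sum_i d_i\lambda^i$, with $0\le\rho<B$ and $0\le d_i<\lambda$. The table of the newest $\rho$ updates is a buffer in internal memory. Going back in time, level $i=0,1,\dots$ stores the table of the next $d_i\lambda^iB$ updates. Call this interval $H_i$.

When the buffer fills, let $i$ be the highest digit that changes. We compose the buffer with levels $0,\dots,i$ in turn, store the result at level $i$, and empty the levels below it. We then rebuild the indexes of levels $i,i-1,\dots,0$.

**Step 3: Indexing.** The index of a level is an array of records sorted by *position*, a pair (name, key) in lexicographic order. It is cut into chunks of $4B$ records. The first position in each chunk is a *fence*, and the fences are also stored separately. The oldest level has only null pieces, and its index starts with a sentinel at $(-\infty,-\infty)$. The index of level $i$ has three types of records.

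1. Each fence of level $i+1$ is copied, with a pointer to its chunk. These records come first, since their names predate $H_i$.
2. Each piece $P_j$ of each set $A$ has a record at position $(A,k_j)$, which stores $k_j$, its value, and $P_j$. If $P_j=(S,lo,hi)$, the record has two pointers into level $i+1$. The first leads to the chunk of the last fence at most $(S,lo)$. The second leads to the chunk of the last fence below $(S,hi)$.
3. For such a piece, each fence $(S,f)$ of level $i+1$ with $lo<f<hi$ gives a copy of the type 2 record at position $(A,f)$. Its first pointer is redirected to the chunk of that fence.

**Step 4: Searching.** A query $(A,x)$ passes through the tables from newest to oldest. If $A$ predates a table, the query passes unchanged.

Otherwise, let $k_j<x\le k_{j+1}$ in the list of $A$. If $P_j=(S,lo,hi)$ and $x>lo$, we send $(S,\min\{x,hi\})$ to the next level, and return its answer if that answer exceeds $lo$. In every other case we return $k_j$, or "none" if $j=0$. Correctness follows from the definition of a table.

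### 4.2 Cost Analysis

**Lemma 5.** *The table of $H$ has size $O(|H|)$. Two consecutive tables can be composed with $O(1)$ sorts and scans of their total size.*

*Proof.* Composition preserves disjointness. The pieces of $H_1$ are cut along disjoint ranges. A source of $H_2$ that predates $H_1$ was not consumed in $H_1$, so it is not a source there.

By disjointness, each key occurrence is copied at most once. A table thus has at most $|H|$ keys and $2|H|$ lists, and hence at most $3|H|$ pieces.

To compose, sort the pieces of $H_2$ by source and range, tagged with their original locations. Scan them together with the lists of $H_1$, and sort the replacements back by tag. The consumed names are handled by one more sort and scan. ∎

**Lemma 6.** *A search spends $O(1)$ I/Os on each level.*

*Proof.* Let $s_i$ be the number of records at level $i$. By disjointness, each fence gives at most one type 3 record, so
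$$s_i\le O(|H_i|)+2\lceil s_{i+1}/(4B)\rceil.$$
Since $\lambda\le B$, induction from the oldest level gives
$$s_i=O(\lambda^{i+1}B)\qquad\text{and}\qquad\sum_i s_i=O(N).\tag{1}$$

We maintain that a query $(A,x)$ enters each level knowing the chunk of the last fence below $(A,x)$. At level 0 there are only $O(B)$ fences, so we read them all. The known chunk contains the last record below $(A,x)$.

If $A$ predates $H_i$, this record has type 1 and points to the required chunk. Otherwise it stores $k_j$ and $P_j$ for the correct $j$. Suppose that the search continues into $P_j=(S,lo,hi)$. If $x\ge hi$, the second pointer is correct. If $lo<x<hi$, the last fence below $(S,x)$ either lies above $(S,lo)$ or does not. We have found its type 3 record in the first case and the type 2 record in the second. In both cases the first pointer is correct. ∎

*Proof of Theorem 3.* There are $O(\log_\lambda N)$ levels, so Lemma 6 gives the search bound. Lemma 5 and (1) give the space bound.

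An index is built from its table and the fences of the next level by sorting the pieces by source and range, merging them with the fences, and sorting the resulting records. The size bounds grow geometrically, so a rebuild of levels $0,\dots,i$ costs $O(\lambda^{i+1}\sigma)$ I/Os. It occurs at most once in $\lambda^iB$ updates. Each level therefore contributes $O(\lambda\sigma/B)$ to the amortized cost. ∎

## 5 Lower Bounds

### 5.1 Instance Description

Let $t$ be the largest power of two with $5mt\le n$, so that $n<10mt$. Let $\kappa\ge1$ be an integer parameter.

**Step 1: Building the Grid.** There are $L=(m+1)t$ *columns*, numbered from 0. They form $m+1$ *periods* of $t$ consecutive columns, also numbered from 0. Let $z_j=j(t+1)$.

We keep $t$ sets $A_1,\dots,A_t$. The set $A_i$ consists of $z_0,\dots,z_L$ and one key $z_j+f_j(i)$ for each column $j$, where $f_j$ is a permutation of $[t]$. Initially every $f_j$ is the identity. Each set has $2L+1\le n-m$ keys, and building the sets takes at most $5mt^2$ joins.

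**Step 2: Permuting.** To apply a permutation $\pi$ at column $j$, split every set at $z_j$. The new $A_i$ is the join of the left part of $A_i$, the key $z_j$, and the right part of $A_{\pi(i)}$. This takes $2t$ updates. It replaces $f_{j'}$ by $f_{j'}\circ\pi$ for every $j'\ge j$.

**Step 3: Testing.** To test row $i$, choose an independent uniform column $j$ in each of the periods $1,\dots,m$. Call Subset on $A_i$ with the $m$ keys $z_j+f_j(i)$. We call each of these keys a *check*, and $f_j(i)$ its *value*.

**The Sequence.** After Step 1 there are $2t$ *phases*, numbered from 0. Let $\mathrm{rev}(s)$ be the reversal of the lowest $\log t$ bits of $s$. Phase $s$ applies an independent uniform permutation at column $pt+\mathrm{rev}(s)$ for each $p=0,\dots,m$. It then tests every row $\kappa$ times.

A phase contains $c=\kappa mt$ checks. The whole sequence contains at most $13mt^2$ updates and exactly $2\kappa t^2$ tests.

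Every test in this sequence has answer yes. We call an implementation *sound* if it answers yes on these tests and also has the following property: when some values are replaced by other elements of $[t]$, the first test containing a wrong value is answered no. This is the only form of correctness that we use.

### 5.2 Cost Analysis

**Lemma 7 (Main Lemma).** *Let $t\ge2^{10}$, let $r\ge1$ be an integer, and let $0<\eta\le1/100$. Let $\beta$ be a power of two with $(11\kappa r)^2\le\beta\le t$, and put $h=\lfloor\log_\beta t\rfloor$. Assume that*

*(A) $r=1$ or $eh\le\beta$, and*

*(B) $(10/\kappa+3\eta)\,b\le0.3\,r\log t$.*

*Then every sound implementation makes more than $\eta h\kappa mt^2/48$ probes in expectation.*

The rest of this subsection proves the lemma. Let $T$ be the number of probes, and assume for contradiction that $\mathbb E[T]\le\eta hct/48$. We first find a time interval that reads few of the cells written shortly before it. We then show that those cells would have to hold more information than they can.

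**Choosing a Window.** A *window* is a pair $(\ell,s)$ with $\ell\in\{1,\beta,\dots,\beta^{h-1}\}$ and $t\le s<3t/2$. It defines two intervals of phases,
$$I=[s-\beta\ell,\,s)\qquad\text{and}\qquad J=[s,\,s+\ell).$$
Let $q=c\ell$ be the number of checks in $J$. Let $W$ be the set of cells written in $I$, let $R$ be the set of cells probed in $J$, and let $X=W\cap R$. An execution is *good* for the window if
$$|X|\le\eta q,\qquad |R|\le\eta hq,\qquad |W|\le\eta\beta hq.$$

**Lemma 8.** *For some window, the execution is good with probability at least $1/2$.*

*Proof.* Choose one of the $ht/2$ windows uniformly. For fixed $\ell$, a probe lies in $J$ for at most $\ell$ values of $s$, and in $I$ for at most $\beta\ell$ values. Hence $|R|/\ell$ and $|W|/(\beta\ell)$ each have expectation at most $2\mathbb E[T]/t\le\eta hc/24$.

Charge each cell of $X$ to its first probe in $J$. The preceding write to that cell lies in $I$. Now fix a probe whose preceding write occurred $\Delta$ phases earlier. For fixed $\ell$, it is charged for at most $\min\{\Delta,\ell\}$ values of $s$, and only if $\Delta<(\beta+1)\ell$.

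Give each charge weight $1/\ell$. At most two lengths satisfy $\ell\le\Delta<(\beta+1)\ell$, and each contributes at most 1. The lengths $\ell>\Delta$ contribute at most $\sum\Delta/\ell\le2$. Thus $\sum_{\ell,s}|X|/\ell\le4T$, and
$$\mathbb E[\,|X|/\ell\,]\le 8\,\mathbb E[T]/(ht)\le\eta c/6.$$
By Markov's inequality, the execution fails to be good with probability at most $\frac16+\frac1{24}+\frac1{24}$. ∎

Fix such a window. Let $\Pi$ denote the permutations applied in $I$. Call the vector $a$ of the $q$ columns checked in $J$ a *plan*.

By averaging, we can fix all other random choices, including the structure's random string, so that a uniform pair $(\Pi,a)$ is good with probability at least $1/2$. The memory before $I$ is now fixed. The set $W$ and the state at the start of $J$ depend only on $\Pi$.

**What a Check Reveals.** The phases of $I$ take every residue modulo $\beta\ell$ exactly once. By bit reversal, $I$ applies exactly one permutation in each aligned group of $t/(\beta\ell)$ columns. Let these columns be $j_1<\dots<j_D$, where $D=(m+1)\beta\ell$, and put $j_{D+1}=L$.

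*Segment* $d$ is the range $[j_d,j_{d+1})$. It has at most $2t/(\beta\ell)$ columns. Every checked column lies in some segment, because period 0 is never checked.

Let $\Gamma_d$ be the composition, in time order, of the permutations applied in $I$ at columns $j_1,\dots,j_d$. Given the permutations at $j_1,\dots,j_{d-1}$, this product contains one further uniform factor. Hence $\Gamma_1,\dots,\Gamma_D$ are independent uniform permutations.

Consider a check in $J$ on row $i$ and a column $j$ in segment $d$. At that moment,
$$f_j=\varphi\circ\Gamma_d\circ\alpha,$$
where $\varphi$ comes from the updates before $I$ and $\alpha$ from those in $J$. Both are fixed once the column and the phase are given. The value of the check therefore determines $\Gamma_d(\alpha(i))$. We say that the check *hits the entry* $(d,\alpha(i))$. The entries hit by a plan do not depend on $\Pi$.

**Many Plans with the Same Cells.** We now draw $r$ independent plans $a_1,\dots,a_r$. They are alternative continuations from the same state at the start of $J$.

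**Lemma 9.** *The probability that the $r$ plans together hit at most $rq/2$ distinct entries is at most $\beta^{-rq/4}$.*

*Proof.* Fix an entry. For each phase of $J$ and each column of its segment, exactly one row leads to that entry. The row is tested $\kappa$ times, and each test chooses the column with probability at most $1/t$. The expected number of checks in one plan that hit the entry is thus at most
$$\ell\cdot\frac{2t}{\beta\ell}\cdot\frac\kappa t=\frac{2\kappa}\beta.$$

Put $\mu=\kappa r/\beta$, and fix a set $K$ of $rq/2$ entries. Averaged over all $rq$ checks, the probability of hitting $K$ is at most $\mu$. The columns are independent, so the inequality of arithmetic and geometric means shows that all checks hit $K$ with probability at most $\mu^{rq}$.

There are $Dt$ entries, and $rq/2\le Dt\le2\beta q/\kappa$. Hence there are at most $(4e/\mu)^{rq/2}$ choices of $K$. A union bound gives $(4e\mu)^{rq/2}$, and $4e\mu\le11\kappa r/\beta\le\beta^{-1/2}$. ∎

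Say that the plans *agree on* $\Pi$ if all pairs $(\Pi,a_\nu)$ are good and have the same set $X$.

**Lemma 10.** *There are fixed plans $a_1,\dots,a_r$ that hit more than $rq/2$ entries and agree on a uniform $\Pi$ with probability at least $t^{-0.03rq}$.*

*Proof.* We claim that random plans agree on a random $\Pi$ with probability at least $2^{-r}\beta^{-rq/50}$. For $r=1$ this is immediate.

For $r>1$, let $g(\Pi)$ be the fraction of plans that are good with $\Pi$. If $g(\Pi)>0$, then $|W|\le\eta\beta hq$. By (A), the number of subsets of $W$ with at most $\eta q$ elements is then at most
$$(e\beta h)^{\eta q}\le\beta^{q/50}.$$
Some set $X$ therefore arises from good plans with probability at least $g(\Pi)\beta^{-q/50}$. The claim follows because $\mathbb E[g(\Pi)^r]\ge2^{-r}$ by convexity.

Since $q\ge t\ge2^{10}$, the claimed probability is at least $2\beta^{-0.03rq}$. Removing the event of Lemma 9 leaves at least $\beta^{-0.03rq}\ge t^{-0.03rq}$. Averaging over the plans finishes the proof. ∎

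**Replaying the Plans.** A replay must recognize the cells whose old contents are still valid. We use the following standard tool, as in [16, 17]. Its proof is in Appendix B.

**Lemma 11 (Separators).** *For $p\ge1$ and $\beta\ge2$, there is a family of at most $4b\beta p(4\beta)^p$ sets of addresses with the following property. For any disjoint address sets $Y,W$ with $|Y|\le p$ and $|W|\le\beta p$, some member contains $Y$ and avoids $W$.*

*Proof of Lemma 7.* Fix the plans from Lemma 10, and the family from Lemma 11 for $p=hq/100$. We have $p\ge t/100\ge\log t\ge10$. By (B), $b\le0.03\kappa r\log t\le\beta p/4$. The family thus has at most $\beta^2p^2(4\beta)^p\le\beta^{5p}$ members.

To every $\Pi$ on which the plans agree, assign a *certificate* consisting of:

1. the cache at the start of $J$;
2. the addresses in the common set $X$, and their contents at the start of $J$;
3. for each plan $a_\nu$, a member $S_\nu$ of the family that contains $R_\nu\setminus W$ and avoids $W$, where $R_\nu$ is the set $R$ for that plan.

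The cache has at most $nb\le10qb/\kappa$ bits. Item 2 has at most $(2^{2b}+1)^{\eta q}\le2^{3\eta qb}$ possibilities. By (B), the first two items together have at most $t^{0.3rq}$ possibilities. Item 3 has at most $\beta^{5pr}\le t^{0.05rq}$. So there are at most $t^{0.35rq}$ certificates.

We claim that a certificate determines the values of all checks in all $r$ plans. For plan $a_\nu$, try every vector of values in $[t]^q$ and replay $J$ from the given cache. Answer each probe by the first rule that applies:

- If this replay has already written the cell, use the contents last written.
- If the cell is in $X$, use the certificate.
- If the cell is in $S_\nu$, use its fixed contents from before $I$.
- Otherwise, abort.

Since $S_\nu$ avoids $W$, a replay that does not abort is the real execution on the values tried. The true values do not cause an abort, because $R_\nu\subseteq X\cup S_\nu$. By soundness, they are the only values for which the replay finishes with every test answered yes. This proves the claim.

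A certificate therefore fixes more than $rq/2$ entries of $\Gamma_1,\dots,\Gamma_D$. A uniform permutation takes $x$ prescribed values with probability at most $(t-x)!/t!\le(e/t)^x$. By independence, each certificate is assigned to at most an $(e/t)^{rq/2}$ fraction of all $\Pi$. With Lemma 10,
$$t^{-0.03rq}\le t^{0.35rq}\,(e/t)^{rq/2}.$$
This gives $t^{0.12}\le\sqrt e$, which is false for $t\ge2^{10}$. ∎

### 5.3 Set Operations

From here on, $\beta$ is the least power of two that is at least $(11\kappa r)^2$. When $\beta\le t$, we have $h\ge\log t/(2\log\beta)$.

*Proof of Theorem 1.* The sequence costs at most $13umt^2+2\kappa t^2v$. Whenever Lemma 7 applies, it gives
$$v\ge m\left(\frac{\eta h}{96}-\frac{13u}{2\kappa}\right).\tag{2}$$

For (a), take $r=b$, $\eta=1/100$ and $\kappa=\lceil130000\,u\rceil$. Then $\beta=O((ub)^2)$. Since $t>n/(10m)$, a large enough $C$ ensures $t\ge\max\{\beta,2^{34}\}$. Condition (A) holds because $h\le\log n\le b$, and (B) holds because $\log t\ge34$. Now (2) gives $v\ge mh/19200$, where $h=\Omega(\log(n/m)/\log(ub))$.

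For (b), we have $t>n^\delta/10$. For large $n$, there is thus a constant $C'\ge5$ with $b,u\le C'\log t$. Take $r=1$ and $\eta=1/(20C')$. Condition (A) holds, and (B) holds for every $\kappa\ge70C'$. In (2), the first term is $\Omega(\log t/\log\kappa)$ and the second is $O(\log t/\kappa)$. A large enough constant $\kappa$ gives $v=\Omega(m\log n)$. ∎

*Proof of Corollary 2.* Each task gives a sound implementation of a test. We check, respectively, that $|A\cup Q|=2L+1$, that $|A\cap Q|=m$, or that $Q\setminus A$ is empty. In the first case the union replaces $A$, and it equals $A$ whenever the answer is yes.

The proof of Theorem 1(a) therefore applies. Here $(ub)^2=O(B^2\log^4n)$ and $\log(ub)=O(\log B)$. ∎

### 5.4 Split and Join

*Proof of Theorem 4.* We implement a test soundly with $O(m)$ updates and one query.

With size queries, insert each claimed key into $A_i$ by a Split and a Join. The size remains $2L+1$ exactly when all values are correct, and in that case $A_i$ is unchanged.

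In the other two cases, start with an empty set $Z$ and process the checks from left to right. For a claimed key $k$ in column $j$, split $A_i$ at $z_j$, $k$ and $z_{j+1}$. This gives four sets $A^-,Y^-,Y^+,A^+$, in increasing order. The column holds exactly one key, so the value is correct exactly when $Y^-$ and $Y^+$ are both empty.

Rebuild $A_i$ from $A^-,z_j,k,z_{j+1},A^+$ with three joins. Then append $Y^-$ and $Y^+$ to $Z$. With concatenation this is immediate. With deletion, use $z_j$ and $k$ as middle keys, and delete each after its join. At the end, one Search decides whether $Z$ is empty.

Now take $m=\lceil n^{1-\delta/2}\rceil$, $\kappa=1$, $r=b$ and $\eta=1/100$. Then $t\ge n^{\delta/2}/20$ and $\beta\le242\,n^{2\delta/5}$, so Lemma 7 applies for large $n$. If updates cost $u$, it gives
$$O(umt^2)+2t^2n^{1-\delta}\ge hmt^2/4800.$$
Since $n^{1-\delta}=o(m)$, we obtain $u=\Omega(h)=\Omega(\log n/\log b)$. ∎

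## 6 Conclusion

In the range of Corollary 2, a zero-error joinable structure needs $\Omega(m\log_B(n/m))$ I/Os to decide whether $m$ given keys lie in a stored set. This matches the I/O work of the B-tree set operations in [10] and answers the question about their work negatively. Split and Join themselves can be buffered when the only query is predecessor search. Adding size queries or deletions restores the B-tree cost, even with polynomial query time.

Our lower bounds do not cover structures that may err. They are also not tight for every block size between constant and polylogarithmic, and we have not studied I/O span. On the algorithmic side, we do not know whether the sorting factor $\sigma$ in Theorem 3 is necessary.

## Appendix A: Related Work

Parallel bulk operations on multi-way trees are studied in [2, 10, 14]. Bender et al. [4] showed that batched predecessor search needs $\Omega(\log_Bn)$ I/Os per key in the comparison I/O model, for polynomial preprocessing and polynomially smaller batches. That bound does not carry over to membership on integer keys, where a hash table answers a subset test on a fixed set in $O(m)$ I/Os. The logarithmic factor in Theorem 1 is therefore a cost of supporting Split and Join.

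Pătraşcu and Demaine [16] introduced the grid of permutations, and used bit-reversal order, information transfer between time intervals, and separators for verification queries. They also obtained an $\Omega(\log_Bn)$ external-memory bound for individual operations. Such a bound does not by itself rule out answering $m$ queries together at lower cost.

Pătraşcu and Thorup [17] showed that, with logarithmic-size cells, dynamic connectivity with $o(\log n)$ update time needs $n^{1-o(1)}$ query time. Theorem 4 has the same form, and the case $r=1$ of Lemma 7 closely follows their approach. The additional ingredient here is the case $r>1$, where Lemmas 9 and 10 let one copy of the transferred blocks serve $r$ replays.

Iacono and Özkan [11] support arbitrary unions in logarithmic amortized time in internal memory, by charging the merging to earlier operations. This is why Corollary 2 counts the cost of building $Q$. Its final query is needed too, since Theorem 3 inserts $m$ keys without feedback in $O(mB^{\varepsilon-1}\log_BN)$ amortized I/Os when $\sigma\le B^{\varepsilon/2}$.

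The buffered dictionaries of [3, 7, 12] treat updates to single keys. Our levels and fences follow the lookahead arrays of [3]. What we add is the representation of splits and joins by composable tables, and the routing of fences through those tables.

## Appendix B: Separating Families

*Proof of Lemma 11.* Form a random set by including each address independently with probability $1/\beta$. It contains $Y$ and avoids $W$ with probability at least
$$\beta^{-p}(1-1/\beta)^{\beta p}\ge(4\beta)^{-p}.$$

Take $\lceil3b\beta p(4\beta)^p\rceil$ independent such sets. All of them fail for a given pair with probability at most $e^{-3b\beta p}$. The number of pairs is at most
$$(2^b+1)^{(\beta+1)p}\le2^{4b\beta p}<e^{3b\beta p}.$$
By a union bound, some choice of the family works for every pair. ∎
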